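\documentclass[onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand\vlambda{{\boldsymbol{\lambda}}}
\newcommand\vomega{{\boldsymbol{\omega}}}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Realizing All LP Pseudocodewords of a Cycle Code in One Cover Can Require Nearly Exponential Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Axvig showed that the linear programming pseudocodewords of a cycle code are half-integral, and each of them comes from a codeword in a double cover of the code's graph. The double cover depends on the pseudocodeword. We ask for the least degree of one cover that realizes all of them, so that maximum-likelihood decoding on this cover reproduces linear programming decoding. We characterize such covers. For a connected planar graph, a degree linear in the dimension of the code suffices. For every bounded-degree expander on $m$ vertices, the least degree lies between $\exp(\Omega(m/\log^{23}m))$ and $\exp(O(m))$. The lower bound holds for arbitrary covers. It also applies to the order of any finite group that labels the edges of such an expander so that no simple cycle has trivial product.
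\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a binary linear code $C$ is used on a memoryless channel, and let $\vlambda$ be the received vector of log-likelihood ratios. Maximum-likelihood (ML) decoding minimizes $\vlambda^T\vv c$ over $\vv c\in C$. The \emph{linear programming (LP) decoder} of Feldman, Wainwright, and Karger~\cite{fwk} solves
\begin{equation}\label{eqn:lp}
\begin{array}{rl}
\text{minimize} & \vlambda^T\vv f\\
\text{subject to} & \vv f\in\mc P
\end{array}
\end{equation}
instead, where $\mc P$ is the \emph{fundamental polytope} of a parity-check matrix for $C$. Its possible outputs are the extreme points of $\mc P$, the \emph{LP pseudocodewords}.

Vontobel and Koetter~\cite{vk} explain Problem~(\ref{eqn:lp}) in terms of graph covers. A codeword in a finite cover of the Tanner graph can be averaged over fibers to give a point of $\mc P$, and every LP pseudocodeword arises in this way. LP decoding is therefore ML decoding over all finite covers at once. Since $\mc P$ has finitely many extreme points, a common cover of finitely many covers already realizes all of them. We call a cover with this property \emph{complete}. How large must a complete cover be?

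Earlier work on cover degree, such as~\cite{six,ks}, treats one pseudocodeword at a time. For \emph{cycle codes}, whose parity-check matrices are incidence matrices of graphs, that problem has a very small answer. Axvig~\cite{axvig} proves that every LP pseudocodeword of a cycle code is half-integral and that its halves lie on vertex-disjoint cycles, and Axvig and Dreher~\cite{ad} extend this to a characterization. A double cover suffices for each such vector. Cycle codes thus isolate the cost of realizing different pseudocodewords \emph{in the same cover}.

In this paper, we show that this cost can be almost as large as possible. Let $\mu(G)$ be the least degree of a complete cover for the cycle code of a connected graph $G$, and let $k$ be the dimension of the code. We characterize complete covers, and we deduce that $\mu(G)\le 2^k$ always and that $\mu(G)\le 2k$ when $G$ is planar and $k\ge1$. Our main result, Theorem~\ref{thm:main}, states that
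\[
\ln\mu(G)=\Omega\!\left(\frac{m}{\ln^{23}m}\right)
\]
for every $m$-vertex expander with fixed expansion and fixed maximum degree. For these graphs, then, $\ln\mu(G)=m^{1-o(1)}$.

The closest earlier result that we know comes from maximally recoverable codes. Kane, Lovett, and Rao~\cite{klr} prove that an abelian group labeling $K_{t,t}$ with no zero-sum simple cycle has order at least $2^{t/2-2}$. A bounded-degree graph has $K_{t,t}$ minors only for $t=O(\sqrt m)$, so this route gives at most $2^{O(\sqrt m)}$, and it applies only to abelian covers. Our bound has exponent $m^{1-o(1)}$ and assumes no group structure.

The proof borrows from work on rainbow cycles. The plan of passing to a weakly expanding subgraph and growing two reachable sets until they meet is taken from Tomon~\cite{tomon} and from Alon, Buci\'c, Sauermann, Zakharov, and Zamir~\cite{abszz}. Lin~\cite{lin} shortens the latter argument by applying the Margulis--Russo formula to the logarithm of the size of a reachable set, a device that also appears below. In those works two steps conflict when they have the same color. Here a step is a path, and two steps conflict when the paths cross. This is not an equivalence relation, and we handle it with a layered random construction.

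Section~\ref{sec:background} collects the background on cycle codes, covers, and expanders. Section~\ref{sec:criterion} characterizes complete covers and gives the upper bounds. Section~\ref{sec:lower}, which contains most of the work, builds up to Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Background on Cycle Codes}

Let $G$ be a connected loopless graph with $m$ vertices and $n$ edges. Parallel edges are allowed, and two of them form a simple cycle. We regard edges as variable nodes and vertices as check nodes, so that the Tanner graph is the subdivision of $G$.

\begin{defn}
The \emph{cycle code} $C(G)$ consists of the vectors in $\{0,1\}^{E(G)}$ that have even weight on the edges at each vertex. Its dimension is $k=n-m+1$. The \emph{fundamental polytope} $\mc P$ consists of the vectors in $[0,1]^{E(G)}$ whose restriction to the edges at each vertex is a convex combination of binary vectors of even weight.
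\end{defn}

\begin{theorem}[\cite{axvig}]\label{thm:half}
If $\vomega$ is an extreme point of $\mc P$, then $\vomega\in\{0,\frac12,1\}^{E(G)}$, and the edges $e$ with $\omega_e=\frac12$ form a union of vertex-disjoint simple cycles.
\end{theorem}

We call these cycles the \emph{half-cycles} of $\vomega$.

\subsection{Background on Graph Covers}

An \emph{$M$-cover} $\widetilde G$ of $G$, or cover of \emph{degree} $M$, replaces each vertex by a \emph{fiber} of $M$ vertices and each edge by a perfect matching between the corresponding fibers. It need not be connected. Covers of $G$ correspond to covers of the Tanner graph; see~\cite{klvw}. For $\tilde{\vv c}\in C(\widetilde G)$, let $\vomega(\tilde{\vv c})$ assign to each edge of $G$ the average of $\tilde{\vv c}$ over its $M$ lifts. At each vertex this is an average of even-weight vectors, so $\vomega(\tilde{\vv c})\in\mc P$. We say that $\widetilde G$ \emph{realizes} this point.

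\begin{defn}
A cover is \emph{complete} if it realizes every extreme point of $\mc P$. The least degree of a complete cover of $G$ is $\mu(G)$.
\end{defn}

Every extreme point is the unique solution of Problem~(\ref{eqn:lp}) for some $\vlambda$. Hence $\widetilde G$ is complete exactly when, for every $\vlambda$, one solves Problem~(\ref{eqn:lp}) by copying $\vlambda$ to $\widetilde G$, decoding there by maximum likelihood, and averaging.

The preimage of a simple cycle $\gamma$ is a disjoint union of cycles, each of which winds around $\gamma$ some number of times. We call a cover \emph{unwinding} if none of these winding numbers equals one, that is, if no simple cycle of $G$ has a closed lift.

A standard way to build covers is to label each oriented edge by an element of a finite group, with inverse labels on opposite orientations. An edge from $u$ to $v$ labeled $g$ lifts to the edges from $(u,h)$ to $(v,hg)$. The degree is the order of the group, and every winding number over $\gamma$ is the order of the product of the labels along $\gamma$.

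\subsection{Background on Expanders and Minors}

A simple graph on $m$ vertices is an \emph{$\alpha$-expander} if at least $\alpha|Y|$ edges leave every vertex set $Y$ with $|Y|\le m/2$. We use the following theorem of Chuzhoy and Nimavat, a version of which was found independently by Krivelevich and Nenadov.

\begin{theorem}[\cite{cn}, Theorem 1.1]\label{thm:minors}
For $0<\alpha<1$ and $d\ge1$ there is $c>0$ such that every $m$-vertex $\alpha$-expander of maximum degree at most $d$ contains as a minor every simple graph with at most $cm/\ln m$ vertices and edges in total.
\end{theorem}

\begin{lemma}\label{lemma:minor}
If a graph has an unwinding $M$-cover, then so does each simple graph $H$ that is a minor of it.
\end{lemma}

\begin{proof}
Represent the vertices of $H$ by disjoint trees and its edges by edges between these trees. The preimage of each tree is $M$ disjoint copies of it. Contracting the copies and keeping only the lifts of the representing edges gives an $M$-cover of $H$. A simple cycle of $H$ with a closed lift would expand, through paths in the trees, to a simple cycle of the original graph with a closed lift.
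\end{proof}

\section{Complete Covers are Determined by Winding Numbers}\label{sec:criterion}

Call a simple cycle \emph{essential} if it is vertex-disjoint from some other simple cycle of $G$. The parity observation that opens the next proof is part of the characterization in~\cite{ad}; we include the short argument.

\begin{lemma}\label{lemma:realize}
Let $\vomega$ be an extreme point of $\mc P$. Every half-cycle of $\vomega$ is essential, and any cover in which all winding numbers over these half-cycles are even realizes $\vomega$.
\end{lemma}

\begin{proof}
Call a vertex \emph{odd} if it meets an odd number of edges with $\omega_e=1$. Every odd vertex lies on a half-cycle. Suppose that a half-cycle $\gamma$ has an even number of odd vertices. There are then two complementary assignments of bits to its edges that change value exactly at the odd vertices. Substituting either one into $\vomega$ gives a point of $\mc P$, and $\vomega$ is the midpoint of these two points, a contradiction. So each half-cycle has an odd number of odd vertices. The total number of odd vertices is even, and hence so is the number of half-cycles. This proves the first claim.

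For the second, copy the integral entries of $\vomega$ to the cover. Along each cycle over a half-cycle, assign bits that change value exactly over the odd vertices. Each turn around the half-cycle reverses the bit. The winding number is even, so the assignment is consistent, and exactly half of the lifts of each edge receive a one. The result is a codeword with average $\vomega$.
\end{proof}

In particular, labeling one edge of each half-cycle by $1\in\Z_2$ and all other edges by $0$ realizes $\vomega$ in a double cover.

\begin{theorem}\label{thm:criterion}
A cover of a connected graph $G$ is complete if and only if all winding numbers over essential cycles are even.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lemma:realize}. For necessity, let $\gamma$ and $\gamma'$ be vertex-disjoint simple cycles, and let $Q$ be a shortest path between them. The vector equal to $\frac12$ on $\gamma\cup\gamma'$, to $1$ on $Q$, and to $0$ elsewhere lies in $\mc P$. Writing it as a convex combination of extreme points, we find an extreme point equal to $1$ on $Q$ and to $0$ outside $\gamma\cup Q\cup\gamma'$. Let $\tilde{\vv c}$ realize this point, and add up the parity checks along a cycle $\tilde\gamma$ that winds $r$ times around $\gamma$. Each edge of $\tilde\gamma$ is counted twice. The only other nonzero terms come from $r$ lifts of the first edge of $Q$. Thus $r$ is even.
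\end{proof}

\begin{example}
The running example of~\cite{axvig} is the triangular prism, which has four non-integral LP pseudocodewords. Its only essential cycles are its two triangles. One double cover therefore realizes all four pseudocodewords, and $\mu=2$.
\end{example}

\begin{prop}\label{prop:upper}
Let $G$ be connected, with $m$ vertices and $k\ge1$.
\begin{enumerate}[(a)]
\item $\mu(G)\le 2^k$.
\item If $G$ is planar, then $\mu(G)\le 2k$.
\item For every distribution of $\vlambda$ and every $\beta\in(0,1)$, some cover of degree at most $m/\beta$ realizes the output of the LP decoder with probability at least $1-\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
In an abelian $2$-group every nonzero element has even order, so it suffices to give the relevant cycles nonzero sums. For (a), label a spanning tree by $0$ and the other edges by a basis of $\Z_2^k$.

For (b) we use the area labeling familiar from planar reachability~\cite{btv}. Let $M$ be the least power of two exceeding $k$. The boundaries of the $k$ bounded faces form a basis of the integral cycle space, so there is a labeling in $\Z_M$ that gives each of them counterclockwise sum $1$. Up to sign, the sum along a simple cycle is the number of faces that it encloses, which lies between $1$ and $k$.

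For (c), choose $M=2^r$ in $(m/(2\beta),m/\beta]$ and take independent uniform labels in $\Z_2^r$. An extreme point has at most $m/2$ half-cycles, and each has sum zero with probability $1/M$. Apply Lemma~\ref{lemma:realize}, average over $\vlambda$, and fix the best labeling.
\end{proof}

\section{Complete Covers of Expanders have Nearly Exponential Degree}\label{sec:lower}

By Theorem~\ref{thm:criterion}, our task is to find, in any cover of small degree, a closed walk that projects to a simple cycle. We assemble it from a fixed supply of paths. Section~\ref{sec:routings} describes this supply and an expanding graph $\Gamma$ built from its lifts. Section~\ref{sec:growth} shows that a few randomly chosen paths are enough to make a subset of $\Gamma$ grow. Section~\ref{sec:layers} iterates this step while discarding paths that cross, and Section~\ref{sec:proof} closes the walk.

\subsection{Routings and an Expanding Subgraph}\label{sec:routings}

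\begin{defn}\label{defn:routing}
Let $t\ge2$. A \emph{$(t,\kappa)$-routing} in a graph consists of disjoint sets $A$ and $A'$ of $t$ vertices each, called \emph{terminals}, and one path between $a$ and $a'$, called a \emph{route}, for each $(a,a')\in A\times A'$, such that
\begin{enumerate}[(a)]
\item two routes with a common end intersect exactly in a subpath starting at that end, possibly a single vertex, and
\item each route shares a vertex with at most $\kappa t^2$ routes, counting itself.
\end{enumerate}
\end{defn}

Note that $\kappa\ge1/t$.

\begin{example}\label{ex:butterfly}
The \emph{butterfly} $B_w$ has vertices $(j,u)$ with $0\le j\le w$ and $u\in\{0,1\}^w$. The vertex $(j-1,u)$ is adjacent to $(j,u')$ when $u$ and $u'$ agree outside position $j$. Put $t=2^w$, and route $(0,a)$ to $(w,a')$ through the vertices $(j,a'_1\cdots a'_ja_{j+1}\cdots a_w)$. Two routes from $(0,a)$ meet at level $j$ exactly when their targets agree in the first $j$ bits, and the other end is symmetric. This gives (a). Each vertex lies on $t$ routes, so (b) holds with $\kappa=(w+1)/t$.
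\end{example}

\begin{lemma}\label{lemma:reduce}
Let a closed walk be the concatenation of routes $Q_1,\dots,Q_L$ with $L\ge4$, and suppose that routes which are not cyclically consecutive are vertex-disjoint. If the walk has a closed lift, then so does some simple cycle.
\end{lemma}

\begin{proof}
The route $Q_j$ meets $Q_{j-1}$ in an initial subpath and $Q_{j+1}$ in a final subpath. These subpaths are disjoint because $Q_{j-1}$ and $Q_{j+1}$ are. The walk traverses each shared subpath and at once retraces it, and canceling these excursions does not change whether there is a closed lift. A middle part of each $Q_j$ with at least one edge remains, and these parts form a simple cycle.
\end{proof}

Until Proposition~\ref{prop:routing} is proved, fix a graph with a $(t,\kappa)$-routing and an $M$-cover of it. Put
\[
\Lambda:=\ln(2t^2M),\qquad \delta:=\frac1{128\Lambda},\qquad \ell:=\lceil\ln(t\Lambda)\rceil.
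\]
Let $\Gamma_0$ be the bipartite graph on the $2tM$ vertices over the terminals in which two vertices are adjacent when a lift of a route joins them. Any two fibers on opposite sides of $\Gamma_0$ are joined by a perfect matching.

We work in an induced subgraph $\Gamma$ of $\Gamma_0$. For $Y\subseteq V(\Gamma)$, let $N(Y)$ be its neighborhood, $\vol Y$ the sum of its degrees, and $\partial Y$ the number of edges leaving it, all taken in $\Gamma$. Let $Y|_a$ be the part of $Y$ over the terminal $a$. Each side of $\Gamma$ has volume $v_0:=|E(\Gamma)|\le e^\Lambda$.

\begin{lemma}\label{lemma:expander}
There is a nonempty induced subgraph $\Gamma$ with all degrees in $[t/4,t]$ such that every nonempty $Y\subseteq V(\Gamma)$ satisfies
\[
\partial Y\ge 8\delta\,\vol Y\,\ln\frac{2v_0}{\vol Y}.
\]
\end{lemma}

\begin{proof}
Put $\theta=t/(4\Lambda)$, and let $e(Y)$ count the edges inside $Y$. Choose $V(\Gamma)$ to maximize $e(Y)/|Y|-\theta\ln|Y|$. Call the maximum $\rho$, and let $n_0=|V(\Gamma)|$. Comparison with $\Gamma_0$ gives $\rho\ge t/4$. Every nonempty $Y$ has $e(Y)\le|Y|(\rho+\theta\ln|Y|)$, with equality for $V(\Gamma)$. Applying this to the complement of a vertex shows that every degree is at least $\rho$. Applying it to $Y$ and to its complement gives $\partial Y\ge\theta|Y|\ln(n_0/|Y|)$. Finally, $|Y|\ge\vol Y/t$, and
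\[
\frac{2v_0}{\vol Y}\le1+\frac{4(n_0-|Y|)}{|Y|}\le\left(\frac{n_0}{|Y|}\right)^4.\qedhere
\]
\end{proof}

We fix this $\Gamma$. Implied constants are absolute through the proof of Proposition~\ref{prop:routing}.

\subsection{A Technical Lemma on Random Neighborhoods}\label{sec:growth}

A few random terminals can miss a set that is concentrated in a few fibers, so we track sets that are spread out. Put $s:=520$. A nonempty subset $U$ of one side of $\Gamma$ is \emph{flat} if it has at most $s|U|/t$ vertices in each fiber. A flat set has $|U|\ge t/s$.

\begin{lemma}\label{lemma:growth}
There is an absolute constant $c_1>0$ with the following property. Let $U$ be flat, and let $a_1,\dots,a_j$ be independent uniform terminals on the side of $U$. One can choose $Z\subseteq N(U|_{a_1}\cup\dots\cup U|_{a_j})$, with at most $32|U|/t+1$ vertices in each fiber, so that $z:=\vol Z/\vol U$ satisfies $z=O(1)$ and
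\[
\Pr[z<\tfrac12]=O(e^{-c_1j}),\qquad
\E\big[\mathbf 1_{z\ge1/2}\ln z\big]\ge\delta\ln\frac{v_0}{\vol U}-O(e^{-c_1j}).
\]
\end{lemma}

\begin{proof}
Let $\nu=\lceil16|U|/t\rceil$. Start with $Z=\emptyset$ and process the terminals in turn. A fiber is \emph{full} if it already contains at least $\nu$ vertices of $Z$. When $a$ is processed, the \emph{candidates} are the vertices of $N(U|_a)\setminus Z$ in fibers that are not full. From each fiber we add $\nu$ candidates to $Z$, or all of them if there are fewer. No fiber ever holds more than $2\nu-1\le32|U|/t+1$ vertices of $Z$, and so $z\le s':=4(32+s)$. A fiber contains at most $s|U|/t\le s\nu/16$ candidates, so at least a $16/s$ fraction of all candidates is added.

We estimate one step, given the earlier ones. Let $e_1$ count the edges from $U$ to the complement of $Z$, and let $e_2$ count those from $Z$ to the complement of $U$. Then $e_1+e_2=\partial(U\cup Z)$ and $e_1-e_2=\vol U-\vol Z$. In a full fiber, $Z$ has volume at least $4|U|$, while at most $|U|$ edges arrive from $U$. Hence at most $e_2/3$ edges go from $U$ to full fibers. The number $e_3$ of edges from $U$ to vertices outside $Z$ and outside the full fibers therefore satisfies
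\[
e_3\ge e_1-\tfrac13e_2=\tfrac13\partial(U\cup Z)+\tfrac23(1-z)\vol U.
\]
The expected number of candidates is $e_3/t$, and each has degree at least $t/4$. So $\vol Z$ increases by at least $4e_3/s$ in expectation.

Put $\varphi=\ln(v_0/\vol U)$ and $\tau=\delta\varphi\le1/128$. If $z\le e^\tau$, Lemma~\ref{lemma:expander} gives $\partial(U\cup Z)\ge8\delta(\varphi-\tau)\vol U\ge4\tau\vol U$. Since $1+2\tau\ge e^\tau$, the next value $z^+$ of $z$ satisfies
\begin{equation}\label{eqn:drift}
\E[z^+-z]\ge\tfrac2s(e^\tau-z).
\end{equation}

Let $\psi(z)=\ln z$ for $z\ge\frac12$, extended to $[0,\frac12]$ by its tangent line. On $[0,s']$ the slope of $\psi$ lies in $[1/s',2]$. By~(\ref{eqn:drift}),
\[
\E[\psi(z^+)-\psi(z)]\ge\frac{\tau-\psi(z)}{ss'}
\]
when $z\le e^\tau$. This also holds when $z>e^\tau$, because then the right side is negative. As $\tau-\psi(0)<2$, after $j$ steps we have $\E\psi(z)\ge\tau-2e^{-j/(ss')}$. The claim about the expectation follows, since $\psi<0$ on $[0,\frac12)$.

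While $z<\frac12$, inequality~(\ref{eqn:drift}) and the bound $z^+\le s'$ show that $z$ increases by at least $1/(2s)$ with conditional probability at least $1/(2ss')$. After $s$ such increases, $z\ge\frac12$. Thus $\Pr[z<\frac12]$ is at most the probability of fewer than $s$ successes in $j$ independent trials of success probability $1/(2ss')$, which decays exponentially in $j$.
\end{proof}

For a nonempty subset $W$ of one side of $\Gamma$, the set $N(W|_a)$ is flat whenever $W|_a\ne\emptyset$: it has at most $\big|W|_a\big|$ vertices per fiber and at least $t\big|W|_a\big|/4$ in all. We may therefore fix a flat subset $U(W)$ of $N(W)$ of largest volume. Define
\[
\Phi(W):=\ln\frac{v_0}{\vol U(W)},\qquad h(W):=\ln\frac{v_0}{|W|},\qquad \Phi(\emptyset)=h(\emptyset):=\Lambda.
\]
Both functions take values in $[0,\Lambda]$, and $h$ is nonincreasing under inclusion.

\begin{lemma}\label{lemma:flat}
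Let $W$ be a nonempty subset of one side of $\Gamma$.
\begin{enumerate}[(a)]
\item If $W$ meets at most $b$ fibers, then $t^2|W|/(16b)\le\vol U(W)\le t^2|W|$.
\item If a nonempty $Z\subseteq N(W)$ has at most $512|Z|/t+1$ vertices in each fiber, then $\vol U(W)\ge\vol Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare $U(W)$ with $N(W|_a)$ for a largest part $W|_a$, and with $N(W)$. For (b), take $y\in W$. The set $Z'=Z\cup N(\{y\})$ has at least $t/4$ vertices, and at most $512|Z'|/t+2\le s|Z'|/t$ in each fiber, so it is flat.
\end{proof}

\subsection{A Random Layered Construction}\label{sec:layers}

Throughout this subsection we assume that $\ell$ exceeds a large absolute constant and that
\begin{equation}\label{eqn:assume}
\kappa\Lambda\ell^{20}\le1.
\end{equation}
The notation $o(1)$ refers to $\ell\to\infty$. For a sufficiently large absolute integer constant $B$, put
\[
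b:=B\ell^2,\qquad T:=\lceil512\Lambda\ell\rceil,\qquad \epsilon:=e^{-5\ell},\qquad \eta:=40\ell b^4\kappa.
\]
From~(\ref{eqn:assume}) and $\Lambda\le e^\ell$ we obtain
\begin{equation}\label{eqn:params}
T=O(\ell e^\ell),\qquad Tb^4\kappa=O(\ell^{-11}),\qquad \eta=O(\delta\ell^{-11}),\qquad \Lambda T\epsilon=O(\delta/\ell).
\end{equation}

Fix a vertex $x$ of $\Gamma$. We create \emph{layers} $0,1,\dots,T+1$ of \emph{slots}. Layer $0$ has one slot, which holds the terminal under $x$. Every other layer has $b$ slots, which hold independent uniform terminals from the side opposite to that of the preceding layer. A \emph{link} is a pair of slots in consecutive layers; it determines a route. \emph{Bundle} $i$ is the set of links between layers $i-1$ and $i$. Two links \emph{clash} if they have no common slot but their routes share a vertex. Two bundles clash if a link of one clashes with a link of the other.

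We remove clashes by deleting earlier slots. Whenever bundles $j$ and $i$ clash and $2\le j\le i-2$, select by a fixed rule a slot $u(j,i)$ in layer $j-1$ or $j$. If possible, take one that lies in every link of bundle $j$ that clashes with a link of bundle $i$. Let $R_i$ be the set of these slots $u(j,i)$ if there are at most $2\ell$ such indices $j$, and let $R_i=\emptyset$ otherwise. Thus $|R_i|\le2\ell$, the set $R_i$ lies in layers $1,\dots,i-2$, and it is determined by the terminals in layers up to $i$. Put $K_i=R_1\cup\dots\cup R_i$ and $K_0=\emptyset$.

\begin{lemma}\label{lemma:tidy}
With probability $1-o(1)$, no two links that avoid $K_{T+1}$ clash.
\end{lemma}

\begin{proof}
The route of a link outside bundle $1$ is uniform and independent of the terminals in all other slots. It therefore meets any route determined by those slots with probability at most $\kappa$. Links of bundle $1$ share a slot and do not clash with each other. The conclusion holds unless one of three events occurs.

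The first is a clash within a bundle, between consecutive bundles, or involving bundle $1$. Its probability is $O(Tb^4\kappa)$.

The second is that, for some $2\le j\le i-2$, the links of bundle $j$ that clash with bundle $i$ have no common slot. Pairwise intersecting edges of a bipartite graph have a common vertex, so two of these links are then disjoint. Given bundle $i$, the routes of two disjoint links of bundle $j$ are independent. The probability is therefore $O(T^2b^8\kappa^2)$.

The third is that some bundle $i$ clashes with more than $2\ell$ bundles $j$ with $2\le j\le i-2$, and hence with at least $\ell$ whose indices have the same parity. Given bundle $i$, such bundles are independent, and each clashes with probability at most $b^4\kappa$. The probability is at most $2(T+1)(Tb^4\kappa)^\ell$.

All three bounds are $o(1)$ by~(\ref{eqn:params}).
\end{proof}

Independently of the terminals, choose $p\in[0,p_0]$, where $p_0=1/(8\ell)$, with density proportional to $p^{10\ell-1}$. Given $p$, declare each slot in layers $1,\dots,T+1$ \emph{open} independently with probability $p$, and let $S$ be the set of open slots. Note that $\Pr[p<p_0/2]=2^{-10\ell}\le\epsilon$.

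For any set $D$ of slots, let $Y_0(D)=\{x\}$, and let $Y_j(D)$ consist of the vertices of $N(Y_{j-1}(D))$ that lie over the terminal of a slot of $D$ in layer $j$. These are the vertices reachable from $x$ in $j$ steps through slots of $D$. Define
\[
Y_j^i:=Y_j(S\setminus K_i),\qquad W_i:=Y_i^i,\qquad X_i:=Y_{i-1}^i,\qquad X_i':=Y_{i-1}^{i+1}.
\]
Our goal is to show that $\Phi(W_i)$ becomes small. The damage done by the deletions $R_{i+1}$ is measured by
\[
\Delta_i:=h(X_i')-h(X_i)\ge0.
\]
The next lemma controls this damage, and it is the reason for choosing $p$ at random.

\begin{lemma}\label{lemma:delete}
Let $1\le i\le T$, and let $g$ be a nonnegative, nonincreasing function on the subsets of the side of $\Gamma$ that corresponds to layer $i-1$. Then
\[
\E[g(X_i')-g(X_i)]\le\eta\,\E g(W_{i-1}).
\]
\end{lemma}

\begin{proof}
Condition on the terminals in layers up to $i-1$. Then $f(S):=g(Y_{i-1}(S\setminus K_{i-1}))$ is a fixed nonincreasing function of $S$, and
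\[
g(W_{i-1})=f(S),\qquad g(X_i)=f(S\setminus R_i),\qquad g(X_i')=f(S\setminus(R_i\cup R_{i+1})).
\]
The sets $R_i$ and $R_{i+1}$ are independent of $(p,S)$. The routes of bundle $i+1$ are still uniform, and a slot $u$ belongs to links of at most two bundles, so $\Pr[u\in R_{i+1}]\le2b^4\kappa$.

Fix $p$, and put $F(p)=\E f(S)$ and $I_u=\E[f(S\setminus\{u\})-f(S)]$. Differentiating the polynomial $F$ gives the Margulis--Russo identity $\sum_uI_u=-pF'(p)$. For a fixed set $D$ of at most $4\ell$ slots, $S\setminus D$ has the law of $S$ conditioned on $S\cap D=\emptyset$, an event of probability at least $\frac12$. Since $f(S\setminus\{u\})-f(S)\ge0$, it follows that
\[
\E\big[f(S\setminus(D\cup\{u\}))-f(S\setminus D)\big]\le2I_u.
\]
Starting from $D=R_i$, delete the slots of $R_{i+1}$ one at a time, and then average over the remaining terminals. This gives
\[
\E[g(X_i')-g(X_i)\mid p]\le2\sum_u\Pr[u\in R_{i+1}]\,I_u\le-4b^4\kappa\,pF'(p).
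\]
Integration by parts against the density of $p$ gives
\[
\E[-pF'(p)]=10\ell\big(\E F(p)-F(p_0)\big)\le10\ell\,\E F(p),
\]
which completes the proof.
\end{proof}

\begin{lemma}\label{lemma:survive}
Let $1\le j\le i\le T+1$ with $i\le j+1$. With probability $1-O(\epsilon)$,
\begin{equation}\label{eqn:survive}
|Y_j^i|\ge\frac{|Y_{j-1}^i|}{8b}.
\end{equation}
Moreover, $\Pr[W_i=\emptyset]=O(T\epsilon)$ for all $i\le T+1$.
\end{lemma}

\begin{proof}
Condition on $p$, which we may assume is at least $p_0/2$, and on the terminals and open slots in layers before $j$. The set $Y_{j-1}^i$ equals $Y_{j-1}(S\setminus(K_{j-1}\cup D))$ for some set $D$ of at most $4\ell$ slots. It is thus one of at most $(b(T+1)+1)^{4\ell}\le e^{8\ell^2}$ known sets.

For each nonempty set $Y$ on this list, fix a part $Y|_a$ of size at least $|Y|/b$. Call a slot of layer $j$ \emph{useful} for $Y$ if at least one eighth of $Y|_a$ has a neighbor over its terminal. The expected fraction is at least $\frac14$, so the slots are useful independently with probability at least $\frac18$. By the Chernoff bound, every such $Y$ has at least $b/16$ useful slots, except with probability $e^{8\ell^2-b/64}\le\epsilon$.

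Now reveal all terminals. This determines $Y_{j-1}^i$ and says nothing about which slots of layer $j$ are open. Among $b/16$ useful slots one is open, except with probability $e^{-b/(256\ell)}\le\epsilon$. No slot of layer $j$ lies in $K_i$, and distinct vertices of a fiber have distinct neighbors, so~(\ref{eqn:survive}) follows.

Put $q_i=\Pr[W_i=\emptyset]$, so that $q_0=0$ and $q_1=O(\epsilon)$. If $X_i$ is empty, then so is $W_i$. Lemma~\ref{lemma:delete}, applied to the indicator of the empty set, therefore gives $\Pr[X_i'=\emptyset]\le q_i+\eta q_{i-1}$. Two applications of~(\ref{eqn:survive}) give $q_{i+1}\le q_i+\eta q_{i-1}+O(\epsilon)$. Since $\eta T=o(1)$, we get $q_i=O(T\epsilon)$.
\end{proof}

We record a consequence for $1\le i\le T$. Outside an event of probability $O(T\epsilon)$, the sets $W_i$ and $W_{i+1}$ are nonempty, and
\begin{equation}\label{eqn:regular}
|W_i|\ge\frac{|X_i|}{8b},\qquad |W_{i+1}|\ge\frac{|X_i'|}{(8b)^2}.
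\end{equation}
In that case $X_i'\neq\emptyset$, and so $|X_i\setminus X_i'|\le\Delta_i|X_i|$. A vertex has at most $b$ neighbors over the terminals of one layer, and $K_{i+1}$ contains no slot of layer $i$ or $i+1$. With Lemma~\ref{lemma:flat}(a), this gives
\begin{equation}\label{eqn:loss}
t^2\,|W_i\setminus Y_i^{i+1}|\le t^2b\,\Delta_i|X_i|\le128\,b^3\Delta_i\vol U(W_i).
\end{equation}

\begin{prop}\label{prop:mix}
We have $\E\Phi(W_T)=O(1/\ell)$ and $\E\Delta_T=O(\ell^{-10})$.
\end{prop}

\begin{proof}
Write $\phi_i=\E\Phi(W_i)$, and fix $1\le i\le T$. Lemma~\ref{lemma:flat}(a) shows that $|\Phi(W_j)-h(W_j)|=O(\ell)$ for every $j$. By Lemma~\ref{lemma:delete},
\begin{equation}\label{eqn:delta}
\E\Delta_i\le\eta\,(\phi_{i-1}+O(\ell)).
\end{equation}

Condition on $p$, on $S$, and on the terminals in layers up to $i$. This determines $W_i$. If $W_i\ne\emptyset$, apply Lemma~\ref{lemma:growth} to $U=U(W_i)$ and the terminals in the open slots of layer $i+1$, obtaining $Z\subseteq N(Y_{i+1}^i)$. Let $\zeta=\ln(\vol Z/\vol U)$ if $W_i\ne\emptyset$ and $\vol Z\ge\frac12\vol U$, and let $\zeta=0$ otherwise. Then $|\zeta|=O(1)$. We now remove the conditioning. By the Chernoff bound, layer $i+1$ has at least $B\ell/32$ open slots with probability $1-O(\epsilon)$. Since $B$ is large, the errors in Lemma~\ref{lemma:growth} are then $O(\epsilon)$, and so
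\begin{equation}\label{eqn:gain}
\E\zeta\ge\delta\phi_i-O(T\epsilon).
\end{equation}

Outside an event of probability $O(T\epsilon)$, the sets $W_i$ and $W_{i+1}$ are nonempty, (\ref{eqn:regular}) and~(\ref{eqn:loss}) hold, and $\vol Z\ge\frac12\vol U$. We claim that in this case
\begin{equation}\label{eqn:step}
\Phi(W_{i+1})\le\Phi(W_i)-\zeta+O(b^4\ell)\,\Delta_i.
\end{equation}

Suppose first that $512b^4\Delta_i\le1$, and put $Z^-=Z\cap N(W_{i+1})$. Each vertex of $Z\setminus Z^-$ has a neighbor in $Y_{i+1}^i\setminus W_{i+1}$, a set of size at most $b\,|W_i\setminus Y_i^{i+1}|$. By~(\ref{eqn:loss}), $\vol(Z\setminus Z^-)\le128b^4\Delta_i\vol U$. Therefore
\[
\vol Z^-\ge(1-256b^4\Delta_i)\vol Z\ge\tfrac14\vol U.
\]
In particular $|Z^-|\ge|U|/16$, so Lemma~\ref{lemma:flat}(b) applies to $Z^-$. It gives $\Phi(W_{i+1})\le\Phi(W_i)-\zeta+512b^4\Delta_i$.

Suppose instead that $512b^4\Delta_i>1$. From~(\ref{eqn:regular}) and $|W_i|\le b|X_i|$ we get $h(W_{i+1})\le h(W_i)+\Delta_i+3\ln(8b)$. Hence $\Phi(W_{i+1})\le\Phi(W_i)-\zeta+\Delta_i+O(\ell)$, and the last two terms are $O(b^4\ell)\Delta_i$. This proves~(\ref{eqn:step}).

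On the exceptional event, (\ref{eqn:step}) fails by at most $O(\Lambda)$. Take expectations, and use~(\ref{eqn:params}), (\ref{eqn:delta}), and~(\ref{eqn:gain}). Since $b^4\ell\eta=O(\delta/\ell^2)$, there is an absolute constant $c_2$ such that
\[
\phi_{i+1}\le(1-\delta)\phi_i+\frac\delta4\,\phi_{i-1}+\frac{c_2\delta}{\ell}.
\]
As $\phi_0,\phi_1\le\Lambda$, induction gives $\phi_i\le\Lambda(1-\delta/2)^{i-1}+2c_2/\ell$. We have $\delta T/2\ge2\ell$ and $\Lambda\le e^\ell$, so $\phi_{T-1}$ and $\phi_T$ are $O(1/\ell)$. The bound on $\E\Delta_T$ now follows from~(\ref{eqn:delta}).
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{prop}\label{prop:routing}
There is an absolute constant $c_0>0$ such that, if a graph with a $(t,\kappa)$-routing has an unwinding $M$-cover, then $\Lambda=\ln(2t^2M)$ satisfies
\[
\kappa\,\Lambda\,\lceil\ln(t\Lambda)\rceil^{20}\ge c_0.
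\]
\end{prop}

\begin{proof}
If $\ell$ is bounded, then so is $t$, and the claim follows from $\kappa\ge1/t$. It therefore suffices to find a simple cycle with a closed lift when $\ell$ is large and~(\ref{eqn:assume}) holds.

Choose the terminals and $p$ as in Section~\ref{sec:layers}. Independently color each slot in layers $1,\dots,T+1$ red with probability $p$, blue with probability $p$, and neither otherwise. Either color can serve as the set of open slots, and the deleted sets $K_i$ are the same for both. By Proposition~\ref{prop:mix}, Markov's inequality, and~(\ref{eqn:loss}), with probability $1-o(1)$ both colors have $W_T\neq\emptyset$ and
\begin{equation}\label{eqn:final}
\vol U(W_T)\ge\tfrac34v_0,\qquad |W_T\setminus Y_T^{T+1}|\le\frac{v_0}{16t^2}.
\end{equation}

Let $a$ be the terminal in the first slot of layer $T+1$. It is independent of the red and blue sets $W_T$. Suppose that both satisfy the first inequality in~(\ref{eqn:final}), and let $J$ be the intersection of the two sets $U(W_T)$. Then $\vol J\ge v_0/2$, and by flatness $J$ has volume at most $4sv_0/t$ in each fiber. It follows that $\vol(J|_a)\ge v_0/(4t)$ with conditional probability at least $1/(16s)$. We can therefore fix an outcome in which this inequality, both parts of~(\ref{eqn:final}) for both colors, and the conclusion of Lemma~\ref{lemma:tidy} all hold.

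The set $J|_a$ has at least $v_0/(4t^2)$ vertices, and each has a neighbor in $W_T$ for both colors. A vertex has at most one neighbor over $a$. By~(\ref{eqn:final}), some $y\in J|_a$ thus has a neighbor in $Y_T^{T+1}$ for both colors. We obtain a closed walk in $\Gamma$ that runs from $x$ to $y$ through red slots and returns through blue slots. It uses $2T+2$ distinct slots, none of which is in $K_{T+1}$. Its nonconsecutive links share no slot and do not clash, so their routes are vertex-disjoint. Lemma~\ref{lemma:reduce} now yields a simple cycle with a closed lift.
\end{proof}

It remains to place a butterfly inside an expander.

\begin{theorem}\label{thm:main}
For $0<\alpha<1$ and $d\ge3$ there are $c>0$ and $m_0$ such that every $\alpha$-expander $G$ with $m\ge m_0$ vertices and maximum degree at most $d$ has the following properties:
\begin{enumerate}[(a)]
\item every unwinding cover of $G$ has degree at least $\exp(cm/\ln^{23}m)$, and
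\item the least degree of a cover that realizes all LP pseudocodewords of $C(G)$ satisfies
\[
\exp\!\left(\frac{cm}{\ln^{23}m}\right)\le\mu(G)\le2^{dm/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}(a). The butterfly $B_w$ has $(3w+1)2^w$ vertices and edges in total. By Theorem~\ref{thm:minors}, $G$ contains as a minor the disjoint union of a triangle and a butterfly with $t=2^w=\Theta(m/\ln^2m)$, where implied constants now depend on $\alpha$ and $d$. Hence $G$ has a subgraph $G'$ that contains $B_w$ as a minor and is vertex-disjoint from some simple cycle of $G$. Every simple cycle of $G'$ is then essential in $G$.

Consider an $M$-cover of $G$ that is unwinding or complete. Its restriction to $G'$ is unwinding, by Theorem~\ref{thm:criterion} in the second case. By Lemma~\ref{lemma:minor}, $B_w$ has an unwinding $M$-cover. We may assume $M\le e^m$, so that $\ell=O(\ln m)$. Example~\ref{ex:butterfly} gives a routing with $\kappa=O(\ln^3m/m)$, and Proposition~\ref{prop:routing} gives $\ln(2t^2M)=\Omega(m/\ln^{23}m)$. Since $\ln(2t^2)=O(\ln m)$, both lower bounds follow.
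\end{proof}

Part (a), applied to the cover defined by a group labeling, gives a sparse and nonabelian counterpart of the theorem of Kane, Lovett, and Rao.

\begin{corollary}
Let $G$ and $c$ be as in Theorem~\ref{thm:main}. Suppose that the oriented edges of $G$ are labeled in a finite group, with inverse labels on opposite orientations, and that no simple cycle has trivial product. Then the group has order at least $\exp(cm/\ln^{23}m)$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For the cycle code of a bounded-degree expander on $m$ vertices, the degree needed to explain LP decoding by a graph cover depends sharply on what is asked. Any one LP pseudocodeword needs degree at most two. All but a fraction $\beta$ of the decoder's outputs on a given channel need degree at most $m/\beta$. All LP pseudocodewords together need degree $\exp(m^{1-o(1)})$.

We have not optimized the power of the logarithm in Theorem~\ref{thm:main}, and we do not know whether $\ln\mu(G)=\Theta(m)$ for these graphs. In the other direction, Proposition~\ref{prop:upper}(b) suggests asking whether $\mu(G)$ is polynomial in the length of the code for every class of graphs that excludes a fixed minor.

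\begin{thebibliography}{99}

\bibitem{abszz} N.~Alon, M.~Buci\'c, L.~Sauermann, D.~Zakharov, and O.~Zamir, ``Essentially tight bounds for rainbow cycles in proper edge-colourings,'' arXiv:2309.04460.

\bibitem{axvig} N.~Axvig, ``LP pseudocodewords of cycle codes are half-integral,'' arXiv:1212.2953.

\bibitem{ad} N.~Axvig and D.~Dreher, ``Graphical characterizations of linear programming pseudocodewords for cycle codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{six} N.~Axvig, D.~Dreher, K.~Morrison, E.~Psota, L.~C. P\'erez, and J.~L. Walker, ``Analysis of connections between pseudocodewords,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009.

\bibitem{btv} C.~Bourke, R.~Tewari, and N.~V. Vinodchandran, ``Directed planar reachability is in unambiguous log-space,'' \emph{ACM Trans. Comput. Theory}, vol.~1, 2009.

\bibitem{cn} J.~Chuzhoy and R.~Nimavat, ``Large minors in expanders,'' arXiv:1901.09349.

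\bibitem{fwk} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, 2005.

\bibitem{klr} D.~Kane, S.~Lovett, and S.~Rao, ``The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes,'' arXiv:1702.05773.

\bibitem{ks} C.~A. Kelley and D.~Sridhara, ``Pseudocodewords of Tanner graphs,'' arXiv:cs/0504013.

\bibitem{klvw} R.~Koetter, W.-C.~W. Li, P.~O. Vontobel, and J.~L. Walker, ``Pseudo-codewords of cycle codes via zeta functions,'' arXiv:cs/0502033.

\bibitem{lin} A.~D. Lin, ``A short proof and generalization of the rainbow cycle theorem and improved bounds for binary even-query LCCs,'' arXiv:2611.05034.

\bibitem{tomon} I.~Tomon, ``Robust (rainbow) subdivisions and simplicial cycles,'' \emph{Advances in Combinatorics}, 2024.

\bibitem{vk} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078.

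\end{thebibliography}

\end{document}
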